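\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}

\title{A note on the spectrum of $2\times 2$ block-diagonal preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Southworth and Olivier expressed the eigenvalues and eigenvectors of a
$2\times2$ block matrix, under each of four block-diagonal preconditioners,
through a generalized eigenvalue problem for the $(2,2)$-block and its Schur
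complement. Their proof takes the preconditioners one at a time. Can a single
argument do the job? This note obtains all four cases from one product of
block matrices, assuming only that the preconditioner is invertible. The
determinant of the product gives the characteristic polynomial, and its second
block column gives the eigenvectors for every eigenvalue other than $1$. The
remaining eigenspace is read off directly. The proof also corrects the
original statement about the eigenvalues $\pm1$. Their multiplicities are not
always given by the nullspaces of the off-diagonal blocks, although they are
when the matrix is Hermitian and both blocks of the preconditioner are
definite.
\end{abstract}

\section{$2\times 2$ block preconditioners}\label{sec:intro}

Consider a real or complex matrix, partitioned as
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
\]
where $A_{11}$ is $n_1\times n_1$ and invertible, and $A_{22}$ is
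$n_2\times n_2$. Write $S_{22}:=A_{22}-A_{21}A_{11}^{-1}A_{12}$ for the Schur
complement. The subject of this note is the preconditioned operator
$P^{-1}A$, where $P$ is one of
\begin{equation}\label{eq:prec}
D_\pm:=\begin{bmatrix}A_{11}&\zero\\\zero&\pm S_{22}\end{bmatrix},
\qquad
\widehat D_\pm:=\begin{bmatrix}A_{11}&\zero\\\zero&\pm A_{22}\end{bmatrix}.
\end{equation}
In each case $W$ denotes the $(2,2)$-block of $P$, sign included. The
saddle-point case is classical.

\begin{proposition}[Zero $(2,2)$-block \cite{Ipsen,MGW,SO}]\label{prop:saddle}
If $A_{22}=\zero$ and $D_\pm$ is invertible, then $D_\pm^{-1}A$ has at most
three distinct eigenvalues, and minimal-residual methods terminate within
three iterations in exact arithmetic.
\end{proposition}

Southworth and Olivier \cite[Theorem 2.1]{SO} found the spectrum for arbitrary
$A_{22}$, and concluded that no such fixed bound survives. Their proof
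consists of four lemmas, one for each preconditioner. Each lemma splits the
eigenvectors according to the nullspaces of $A_{12}$ and $A_{21}$, and passes
through an auxiliary eigenvalue problem whose parameter is then converted
back. The lemma for $\widehat D_+$ also squares a matrix and compares the
spectra of two products. We know of no other proof of the general theorem.

Quadratic relations between eigenvalues are familiar for two-block splittings,
from Young's theory of overrelaxation \cite{Young} to the analysis of
saddle-point preconditioners \cite{dSL,FRSW,SdS}. For symmetric matrices with
semidefinite diagonal blocks, eigenvalue bounds for $D_-$ appear in
\cite{AN,BMPP}. More recently, \cite[Lemma 3.1]{GLR} treats a family of
preconditioners at once, by a similarity to $2\times2$ blocks, under the
assumptions of symmetry, definiteness, full rank, and $A_{22}=\zero$.

The tool used here is also old. It is block elimination with the denominator
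cleared, the usual device for block determinants (see, for example,
\cite{Silvester}). The eigenvalue formulae, and the form of the eigenvectors
in Theorem~\ref{thm:main}(ii), are due to \cite{SO}. What this note adds is
the observation that one such elimination, applied to $\lambda P-A$ with $W$
left unspecified, replaces all four lemmas. It needs no auxiliary eigenvalue
problem or splitting by nullspaces, and it accounts for every eigenvalue with
its multiplicity.

Section~\ref{sec:diag} states the theorem. Section~\ref{sec:disc} compares it
with the statement in \cite{SO}, and Section~\ref{sec:proofs} contains the
proofs, which use none of the results cited above.

\section{Block-diagonal preconditioning}\label{sec:diag}

Define
\[
K:=S_{22}^{-1}A_{22}\quad\text{for }D_\pm,\qquad\qquad
K:=A_{22}^{-1}S_{22}\quad\text{for }\widehat D_\pm .
\]
The eigenpairs of $K$ are the generalized eigenpairs of $(A_{22},S_{22})$ and
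$(S_{22},A_{22})$, respectively. Its eigenvalues, called $\widetilde\lambda$
and $\widehat\lambda$ in \cite{SO}, are called $\mu$ here. Let
$\mathcal E_\lambda:=\ker(\lambda I-P^{-1}A)$, and write $[\x;\y]$ for a block
column vector.

\begin{theorem}[Eigenvalues and eigenvectors of $P^{-1}A$]\label{thm:main}
Let $P=\diag(A_{11},W)$ be one of the preconditioners \eqref{eq:prec}, and
assume that $P$ is invertible. Let $\mu_1,\dots,\mu_{n_2}$ be the eigenvalues
of $K$, repeated by algebraic multiplicity, and define $q$ as follows:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|l|l}
P & q(\lambda,\mu) & \text{roots }\lambda\\ \hline
D_+ & \lambda^2-(\mu+1)\lambda+1 &
  \frac{\mu+1}{2}\pm\frac12\sqrt{(\mu-1)(\mu+3)}\\
D_- & \lambda^2+(\mu-1)\lambda-1 &
  -\frac{\mu-1}{2}\pm\frac12\sqrt{(\mu-1)^2+4}\\
\widehat D_+ & \lambda^2-2\lambda+\mu & 1\pm\sqrt{1-\mu}\\
\widehat D_- & \lambda^2-\mu & \pm\sqrt{\mu}
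\end{array}
\]
\begin{enumerate}
\item[(i)] The characteristic polynomial is
\[
\det(\lambda I-P^{-1}A)=(\lambda-1)^{n_1-n_2}\prod_{j=1}^{n_2}q(\lambda,\mu_j).
\]
Thus the spectrum consists of the two roots for each $\mu_j$, with $n_1-n_2$
copies of $1$ added (or $n_2-n_1$ copies removed, if $n_1<n_2$).

\item[(ii)] If $\lambda\ne1$ and $q(\lambda,\mu)=0$, then
\[
\mathcal E_\lambda=
\bigl\{[A_{11}^{-1}A_{12}\vv;\,(\lambda-1)\vv] : K\vv=\mu\vv\bigr\}.
\]

\item[(iii)] For $D_+$ and $\widehat D_+$, we have
$\mathcal E_1=\ker A_{21}\times\ker A_{12}$. For $D_-$ and $\widehat D_-$,
\begin{align*}
\mathcal E_{1}&=\bigl\{[2\x;\,W^{-1}A_{21}\x] :
   A_{12}W^{-1}A_{21}\x=\zero\bigr\},\\
\mathcal E_{-1}&=\bigl\{[A_{11}^{-1}A_{12}\y;\,-2\y] :
   A_{21}A_{11}^{-1}A_{12}\y=\zero\bigr\}.
\end{align*}
\end{enumerate}
\end{theorem}

No symmetry, rank condition, diagonalizability, or ordering of $n_1$ and $n_2$
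is assumed, and for $\widehat D_\pm$ the matrix $A$ may be singular. For
$D_\pm$ with $A_{22}=\zero$, every $\mu_j$ vanishes. The roots are then
$(1\pm\mathrm i\sqrt3)/2$ for $D_+$ and $(1\pm\sqrt5)/2$ for $D_-$, which
together with $1$ are the eigenvalues in Proposition~\ref{prop:saddle}.

\subsection{Discussion}\label{sec:disc}

In \cite{SO}, each spectrum is written as the set of roots in the table,
united with $\{1\}$ for $D_+$ and with $\{\pm1\}$ for the other three
preconditioners. These constants must be read as values that may or may not
occur. With that reading, part (i) gives all four formulae. Parts (ii) and
(iii) contain all of the eigenvectors listed there, including $[\x;\zero]$ for
$\x\in\ker A_{21}$ and $[\zero;\y]$ for $\y\in\ker A_{12}$.

Two details of the original statement need correction. First, the constant
$-1$ should be dropped for $\widehat D_+$. Since $q(-1,\mu)=\mu+3$, it is an
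eigenvalue exactly when some $\mu_j=-3$, whatever the nullspaces are. Second,
the multiplicities of $\pm1$ are said to be given by
\[
k_{12}:=\dim\ker A_{12},\qquad k_{21}:=\dim\ker A_{21},
\]
and this can fail.

\begin{example}[Triangular operator]\label{ex:tri}
Let $n_1=n_2=1$ and
$A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, so that
$k_{12}=0$, $k_{21}=1$, and $S_{22}=A_{22}=1$. Then
$D_-^{-1}A=\widehat D_-^{-1}A
=\left[\begin{smallmatrix}1&1\\0&-1\end{smallmatrix}\right]$
has both eigenvalues $\pm1$, although $k_{12}+k_{21}=1$. Likewise,
$D_+^{-1}A=\widehat D_+^{-1}A=A$ has the eigenvalue $1$ with algebraic
multiplicity two.
\end{example}

Theorem~\ref{thm:main} gives the correct multiplicities in every case, the
algebraic ones in (i) and the geometric ones in (ii) and (iii). The original
counts are recovered as follows.

\begin{corollary}[Nullspace counts]\label{cor:count}
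Assume that $P$ is invertible. For $D_+$ and $\widehat D_+$, the eigenvalue
$1$ has geometric multiplicity $k_{12}+k_{21}$. For $D_-$ and $\widehat D_-$,
the eigenvalues $1$ and $-1$ have geometric multiplicities at least $k_{21}$
and $k_{12}$, respectively, with equality in both if and only if
\begin{equation}\label{eq:cond}
\ker(A_{12}W^{-1}A_{21})=\ker A_{21}
\quad\text{and}\quad
\ker(A_{21}A_{11}^{-1}A_{12})=\ker A_{12}.
\end{equation}
Under \eqref{eq:cond}, these counts are also the algebraic multiplicities, for
all four preconditioners.
\end{corollary}

Condition \eqref{eq:cond} holds when $A$ is Hermitian and $A_{11}$ and $W$ are
each positive or negative definite. Indeed, $\ker(X^*HX)=\ker X$ for any
definite matrix $H$.

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $A_{21}A_{11}^{-1}A_{12}=A_{22}-S_{22}$, block multiplication gives
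\begin{equation}\label{eq:key}
\underbrace{\begin{bmatrix}(\lambda-1)A_{11}&-A_{12}\\
   -A_{21}&\lambda W-A_{22}\end{bmatrix}}_{\lambda P-A}
\begin{bmatrix}I&A_{11}^{-1}A_{12}\\\zero&(\lambda-1)I\end{bmatrix}
=\begin{bmatrix}(\lambda-1)A_{11}&\zero\\-A_{21}&WQ\end{bmatrix},
\end{equation}
where $Q:=\lambda(\lambda-1)I-\lambda W^{-1}A_{22}+W^{-1}S_{22}$. For
$D_+,D_-,\widehat D_+,\widehat D_-$, the pair $(W^{-1}A_{22},W^{-1}S_{22})$ is
$(K,I)$, $(-K,-I)$, $(I,K)$, $(-I,-K)$, respectively. In every case,
therefore, $Q=q(\lambda,K)$.

(i) Take determinants in \eqref{eq:key} and divide by $\det P$:
\[
(\lambda-1)^{n_2}\det(\lambda I-P^{-1}A)=(\lambda-1)^{n_1}\det q(\lambda,K).
\]
The eigenvalues of $q(\lambda,K)$ are the numbers $q(\lambda,\mu_j)$, which
proves (i).

(ii) For $\lambda\neq1$, the second factor in \eqref{eq:key} is invertible and
the right-hand side has kernel $\{\zero\}\times\ker Q$. Hence
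$\mathcal E_\lambda$ is the image of $\ker Q$ under the second block column of
that factor. If $q(\lambda,\mu)=0$, then
$Q=q(\lambda,K)-q(\lambda,\mu)I=c\,(K-\mu I)$, with $c=-\lambda,\lambda,1,-1$
in the four cases. Here $c\neq0$, since $q(0,\mu)=\pm1$ in the first two. Thus
$\ker Q=\ker(K-\mu I)$.

(iii) For $D_-$ and $\widehat D_-$, the formula for $\mathcal E_{-1}$ is (ii)
with $(\lambda,\mu)=(-1,1)$, as $\ker(K-I)=\ker(A_{22}-S_{22})$. Finally,
$[\x;\y]\in\mathcal E_1$ means that
\[
A_{12}\y=\zero,\qquad A_{21}\x=(W-A_{22})\y .
\]
The first equation gives $A_{22}\y=S_{22}\y$. The second then reads
$A_{21}\x=\zero$ for $D_+$ and $\widehat D_+$, and $A_{21}\x=2W\y$ for $D_-$
and $\widehat D_-$. These are the stated spaces.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The geometric multiplicities are the dimensions of the spaces in (iii). For
the last claim, put $B:=A_{11}^{-1}A_{12}$ and $C:=W^{-1}A_{21}$, so that
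$CB=\pm(K-I)$. Condition \eqref{eq:cond} says that $\ker BC=\ker C$ and
$\ker CB=\ker B$. It follows that
\[
\rank B=\rank CB\le\rank C=\rank BC\le\rank B,
\]
and so $n_1-n_2=k_{21}-k_{12}$. It also follows that
$\ker CBCB=\ker BCB=\ker CB=\ker B$, so exactly $k_{12}$ of the $\mu_j$ equal
$1$. Only these $\mu_j$ produce the root $1$ or, for $D_-$ and $\widehat D_-$,
the root $-1$. Each contributes to (i) a factor $(\lambda-1)^2$ for $D_+$ and
$\widehat D_+$, and a factor $(\lambda-1)(\lambda+1)$ for $D_-$ and
$\widehat D_-$. Multiplying by $(\lambda-1)^{k_{21}-k_{12}}$ gives the counts.
\end{proof}

\section{Conclusions}

The four spectra of \cite{SO} are four substitutions into the single identity
\eqref{eq:key}. For any invertible preconditioner in \eqref{eq:prec}, the
identity yields the full characteristic polynomial, along with every
eigenspace except that of $1$, which is found by inspection. It also separates
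the eigenvalue formulae, which hold in general, from the nullspace counts for
$\pm1$, which can fail without a hypothesis such as \eqref{eq:cond}.

\begin{thebibliography}{11}

\bibitem{AN}
O.~Axelsson and M.~Neytcheva,
\emph{Eigenvalue estimates for preconditioned saddle point matrices},
Numer. Linear Algebra Appl., 13 (2006), pp.~339--360.

\bibitem{BMPP}
L.~Bergamaschi, \'A.~Mart\'inez, J.~W. Pearson, and A.~Potschka,
\emph{Eigenvalue bounds for preconditioned symmetric multiple saddle-point
matrices}, arXiv:2506.02816, 2025.

\bibitem{dSL}
E.~de~Sturler and J.~Liesen,
\emph{Block-diagonal and constraint preconditioners for nonsymmetric
indefinite linear systems. Part I: Theory},
SIAM J. Sci. Comput., 26 (2005), pp.~1598--1619.

\bibitem{FRSW}
B.~Fischer, A.~Ramage, D.~J. Silvester, and A.~J. Wathen,
\emph{Minimum residual methods for augmented systems},
BIT, 38 (1998), pp.~527--543.

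\bibitem{GLR}
C.~Greif, J.~Liesen, and J.~Ramme,
\emph{On Bramble--Pasciak-type preconditioners and their properties},
arXiv:2611.34379, 2026.

\bibitem{Ipsen}
I.~C.~F. Ipsen,
\emph{A note on preconditioning nonsymmetric matrices},
SIAM J. Sci. Comput., 23 (2001), pp.~1050--1051.

\bibitem{MGW}
M.~F. Murphy, G.~H. Golub, and A.~J. Wathen,
\emph{A note on preconditioning for indefinite linear systems},
SIAM J. Sci. Comput., 21 (2000), pp.~1969--1972.

\bibitem{SdS}
C.~Siefert and E.~de~Sturler,
\emph{Preconditioners for generalized saddle-point problems},
SIAM J. Numer. Anal., 44 (2006), pp.~1275--1296.

\bibitem{Silvester}
J.~R. Silvester,
\emph{Determinants of block matrices},
Math. Gaz., 84 (2000), pp.~460--467.

\bibitem{SO}
B.~S. Southworth and S.~S. Olivier,
\emph{A note on $2\times2$ block-diagonal preconditioning},
arXiv:2001.00711, 2020. All comparisons refer to the arXiv text.

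\bibitem{Young}
D.~Young,
\emph{Iterative methods for solving partial difference equations of elliptic
type}, Trans. Amer. Math. Soc., 76 (1954), pp.~92--111.

\end{thebibliography}
\end{document}
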